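\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries A Short Convergence Proof for the Generalized Inertial Proximal Method under Monotonicity of Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

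\begin{abstract}
\noindent The Generalized Inertial Proximal Point Algorithm (\textbf{GIPPA}) solves non-monotone inclusions in which the operator forms a monotone pair with a linear kernel. Le, Mazgouri and Th\'era proved its weak, strong and linear convergence. We derive their whole theorem from one inequality for a nonnegative energy that contains neither the inertial parameters nor the step sizes. The inequality is proved by expanding one square and estimating one inner product. The inertial parameters need not be nondecreasing, and the linear rate holds for every inertia bound below $1/3$, whether or not the kernel is bijective. A separate argument covers the bound $1/3$ itself, which cannot be raised.
\end{abstract}

\paragraph{Keywords:} Monotone pairs, warped resolvents, inertial proximal method, Lyapunov function.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 49J53.

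\section{Introduction}

Monotone pairs of operators, due to Adly, Cojocaru and Le \cite{acl}, give a way to solve the inclusion
\begin{equation}\label{main}
0\in F(x)
\end{equation}
in a real Hilbert space $\HH$ when $F:\HH\rightrightarrows\HH$ is not monotone. The increments of $F$ are tested against those of an auxiliary mapping $v$, which takes the place of the identity. Le, Dao and Th\'era \cite{LDT} combined this idea with the warped resolvent $J^v_{\gamma F}=(\gamma F+v)^{-1}\circ v$ of B\`ui and Combettes \cite{bc} to obtain a proximal point method. Le, Mazgouri and Th\'era \cite{LMT} then added inertia, for a linear kernel $v$, as follows.

\medskip\hrule\smallskip
\noindent\textbf{GIPPA (Generalized Inertial Proximal Point Algorithm \cite{LMT})}
\smallskip\hrule\smallskip
\noindent\textbf{Data:} step sizes $\gamma_n>0$, inertial parameters $\alpha_n\in[0,1]$, and points $x_0,x_1\in\HH$.

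\noindent\textbf{Iteration:} for $n\ge1$,
\[
y_n:=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}:=J^v_{\gamma_nF}(y_n).
\]
\hrule\medskip

One may stop when $x_{n+1}=y_n$, since this point then solves \eqref{main}. We study the infinite sequence. The main result of \cite{LMT}, Theorem~4.3 there, gives weak and strong convergence when $(\alpha_n)$ is nondecreasing and bounded by some $\alpha<1/3$. For a strongly monotone pair and sufficiently small $\alpha$, it gives a linear rate for $(v(x_n))$, which passes to $(x_n)$ when $v$ is bijective.

The proof in \cite{LMT} follows the method of Alvarez and Attouch \cite{AA}, as does the analysis of inertial fixed point iterations by Maul\'en, Fierro and Peypouquet \cite{MFP}. To describe it, fix a solution $x^*$ and write
\begin{equation}\label{notation}
e_n:=v(x_n)-v(x^*),\qquad d_n:=v(x_n)-v(x_{n-1}),\qquad a_n:=\|e_n\|^2.
\end{equation}
One first derives a second-order difference inequality for $a_n$. The monotonicity of $(\alpha_n)$ turns it into a descent inequality for an energy of the form $a_n-\alpha_{n-1}a_{n-1}+c_n\|d_n\|^2$. This energy has a negative term, so it must be bounded from below before one gets $\sum\|d_n\|^2<\infty$. One then returns to the difference inequality and sums the positive parts $[a_n-a_{n-1}]_+$ to show that $a_n$ converges. The linear rate takes another recursion.

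Our contribution is to replace all these steps by the single inequality
\begin{equation}\label{idea}
a_{n+1}+h_{n+1}\le a_n+3\alpha_nh_n,
\qquad\text{where}\quad h_n:=[\ip{d_n}{e_n}]_++\tfrac12\|d_n\|^2 .
\end{equation}
All its terms are nonnegative, so it shows at once that $h_n\to0$ and that $a_n$ converges. Strong monotonicity adds a term to the left side and makes the same inequality a contraction.

The closest earlier argument that we know is that of Morin, Banert and Giselsson \cite[Lemma~3.1, Theorem~3.1 and Corollary~4.1]{MBG}, who also deduce weak convergence from one nonnegative energy. They treat a constant inertial parameter by rewriting the method as a momentum-corrected scheme. Their energy involves a corrected iterate and depends on the parameter. Inequality \eqref{idea} needs no such rewriting, and it covers variable parameters and the linear rate directly. The use of positive parts in this subject comes from \cite{AA}. What we add is to put the positive part inside a classical quadratic energy (see Remark~\ref{origin}). For maximally monotone operators, Attouch and Cabot \cite{AC} already allow non-monotone inertial sequences, using weights formed from series of products of the $\alpha_n$. Linear rates for inertial iterations of quasi-contractions are given in \cite[Theorem~9]{MFP}.

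Section~2 collects the definitions. Section~3 contains the proof, whose only outside ingredients are Opial's lemma and the bounded inverse theorem. Section~4 gives examples that delimit the hypotheses, and Section~5 concludes.

\section{Mathematical Background and Notations}

We write $\to$ and $\rightharpoonup$ for strong and weak convergence in $\HH$, and $\mathbb B$ for its closed unit ball. We set $[t]_+:=\max\{t,0\}$ and $\zer F:=F^{-1}(0)$. A sequence $(z_n)$ converges \emph{linearly} to $z$ if $\|z_n-z\|\le Cr^n$ for some $C\ge0$ and $r\in(0,1)$. Linear kernels are understood to be bounded. This is also the convention of \cite{LMT}, where the Lipschitz continuity of $v$ is inferred from its linearity. Remark~\ref{bounded} and Example~\ref{discont} settle what happens without it.

\begin{definition}[\cite{acl}]
Let $F:\HH\rightrightarrows\HH$ and $v:\HH\to\HH$, and consider the condition
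\begin{equation}\label{pair}
\ip{u-u'}{v(x)-v(x')}\ge\beta\|x-x'\|^2
\qquad\text{whenever } u\in F(x),\ u'\in F(x').
\end{equation}
The pair $(F,v)$ is \emph{monotone} if \eqref{pair} holds with $\beta=0$, and \emph{$\beta$-strongly monotone} if it holds with $\beta>0$.
\end{definition}

\begin{definition}
The graph of $F$ is \emph{strongly--weakly closed} if $u_n\in F(z_n)$, $z_n\rightharpoonup z$ and $u_n\to u$ imply $u\in F(z)$. The inverse $F^{-1}$ is \emph{$R$-continuous at $0$} \cite{L1} if there are $\sigma>0$ and a nondecreasing $\rho:[0,\infty)\to[0,\infty)$, with $\rho(r)\to\rho(0)=0$ as $r\downarrow0$, such that
\[
F^{-1}(u)\subset F^{-1}(0)+\rho(\|u\|)\mathbb B\qquad\text{for }\|u\|\le\sigma .
\]
\end{definition}

\begin{lemma}[Opial \cite{Opial}]\label{opial}
Let $C\subset\HH$ be nonempty. If $(\|z_n-z\|)$ converges for each $z\in C$, and every weak limit of a subsequence of $(z_n)$ lies in $C$, then $(z_n)$ converges weakly to a point of $C$.
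\end{lemma}

\section{Convergence Analysis of GIPPA}

The assumptions on the kernel $v$ of the algorithm are those of \cite{LMT}.

\medskip
\noindent\textbf{Assumption 1:} The kernel $v$ is linear and $(F,v)$ is monotone. For every $n$, the operator $\gamma_nF+v$ is injective and $\ran v\subset\ran(\gamma_nF+v)$.

\smallskip
\noindent\textbf{Assumption 1$'$:} The kernel $v$ is linear and $(F,v)$ is $\beta$-strongly monotone. For every $n$, $\ran v\subset\ran(\gamma_nF+v)$.

\medskip
When only Assumption~1 is made, we put $\beta:=0$. The injectivity and range conditions serve only to define the iterates. We keep the notation $e_n,d_n,a_n,h_n$ of \eqref{notation} and \eqref{idea}. Then $e_{n+1}=e_n+d_{n+1}$, and the definition of the algorithm together with the linearity of $v$ gives
\begin{equation}\label{step}
\alpha_nd_n-d_{n+1}=v(y_n)-v(x_{n+1})\in\gamma_nF(x_{n+1}).
\end{equation}

\begin{lemma}\label{key}
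Let Assumption~1 hold, and let $x^*\in\zer F$, $n\ge1$ and $\alpha_n\in[0,\frac13]$. Then
\begin{equation}\label{energy}
a_{n+1}+h_{n+1}+2\beta\gamma_n\|x_{n+1}-x^*\|^2\le a_n+3\alpha_nh_n .
\end{equation}
\end{lemma}

\begin{proof}
Put $g:=\ip{d_{n+1}}{e_{n+1}}$, $s:=\beta\gamma_n\|x_{n+1}-x^*\|^2\ge0$ and $M:=h_n+\frac12\|d_{n+1}\|^2\ge0$. Apply \eqref{pair} to \eqref{step} and $0\in F(x^*)$, and use $\ip{d_n}{d_{n+1}}\le\frac12\|d_n\|^2+\frac12\|d_{n+1}\|^2$. This gives
\begin{equation}\label{one}
g+s\le\alpha_n\ip{d_n}{e_n+d_{n+1}}\le\alpha_nM .
\end{equation}
In particular $[g]_+\le\alpha_nM$. Since $a_n=\|e_{n+1}-d_{n+1}\|^2=a_{n+1}-2g+\|d_{n+1}\|^2$, we obtain
\begin{equation}\label{two}
(a_{n+1}+h_{n+1})-(a_n+h_n)=2g+[g]_+-M\le-(1-3\alpha_n)M-2s .
\end{equation}
As $M\ge h_n$ and $1-3\alpha_n\ge0$, this proves \eqref{energy}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~1 hold, let $x^*\in\zer F$, and let $0\le\alpha_n\le\alpha<\frac13$ for all $n$. Then $d_n\to0$ and $(a_n)$ converges.
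\end{corollary}

\begin{proof}
By \eqref{energy}, the nonnegative sequence $(a_n+h_n)$ decreases by at least $(1-3\alpha)h_n$ at step $n$. Hence it converges and $h_n\to0$. Both claims follow, because $\|d_n\|^2\le2h_n$.
\end{proof}

The next theorem contains every assertion of \cite[Theorem~4.3]{LMT}.

\begin{theorem}\label{thm}
Let Assumption~1 hold, with $S:=\zer F\ne\varnothing$ and $\gamma:=\inf_n\gamma_n>0$. Let $(\alpha_n)$ be any sequence in $[0,\alpha]$, where $\alpha<\frac13$. The iterates of \textup{(\textbf{GIPPA})} have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|v(y_n)-v(x_{n+1})\|\to0$.
\item If the graph of $F$ is strongly--weakly closed, all weak cluster points of $(x_n)$ lie in $S$. If $F^{-1}$ is $R$-continuous at $0$, then $d(x_n,S)\to0$.
\item If the graph of $F$ is strongly--weakly closed and $v$ is bijective, then $x_n\rightharpoonup\bar x$ for some $\bar x\in S$.
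\item Under Assumption~1$'$, the set $S$ is a singleton $\{x^*\}$, and both $x_n\to x^*$ and $v(x_n)\to v(x^*)$ linearly. More precisely, if $L>0$ is a Lipschitz constant of $v$, then
\[
\|x_n-x^*\|^2+\|v(x_n)-v(x^*)\|^2=O(q^n),
\qquad q:=\max\Bigl\{3\alpha,\ \frac{L^2}{L^2+2\beta\gamma}\Bigr\}<1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from \eqref{step}, since $d_n\to0$ by Corollary~\ref{cor}.

\smallskip
(ii) The vector $u_n:=(v(y_n)-v(x_{n+1}))/\gamma_n$ belongs to $F(x_{n+1})$, and $u_n\to0$ by (i) and $\gamma>0$. If the graph is strongly--weakly closed and $x_{n_k}\rightharpoonup\bar x$, we get $0\in F(\bar x)$. If $F^{-1}$ is $R$-continuous at $0$, then $x_{n+1}\in F^{-1}(u_n)$ gives $d(x_{n+1},S)\le\rho(\|u_n\|)$ for large $n$, and this bound tends to $0$.

\smallskip
(iii) By the bounded inverse theorem, $v^{-1}$ is bounded, hence weakly continuous. So (ii) shows that the weak cluster points of $(v(x_n))$ lie in $v(S)$. By Corollary~\ref{cor}, $(\|v(x_n)-z\|)$ converges for every $z\in v(S)$. Lemma~\ref{opial} gives $v(x_n)\rightharpoonup v(\bar x)$ with $\bar x\in S$, and so $x_n\rightharpoonup\bar x$.

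\smallskip
(iv) Taking $u=u'=0$ in \eqref{pair} shows that $S$ has only one point $x^*$. Put $b_n:=2\beta\gamma\|x_n-x^*\|^2$. Then $2\beta\gamma a_n\le L^2b_n$, so $a_n\le\frac{L^2}{L^2+2\beta\gamma}(a_n+b_n)$. Now \eqref{energy} gives
\[
a_{n+1}+b_{n+1}+h_{n+1}\le a_n+3\alpha h_n\le q\,(a_n+b_n+h_n).
\]
Therefore $a_n+b_n\le q^{n-1}(a_1+b_1+h_1)$ for all $n\ge1$.
\end{proof}

The proof of the main theorem is now complete. The remaining statements are complements to it.

\begin{remark}\label{origin}
If the positive part is removed from $h_n$, the energy $a_n+h_n$ becomes
\[
\tfrac12\|e_n\|^2+\tfrac12\|2e_n-e_{n-1}\|^2
=\tfrac32\bigl(a_n-\tfrac13a_{n-1}+\tfrac23\|d_n\|^2\bigr).
\]
Up to constant factors, the right side is the energy of \cite{AA} at inertia $1/3$, and the left side is Dahlquist's $G$-stability form for the two-step backward differentiation formula \cite[Section~V.6]{HW}. This quadratic form can increase when the inertia is smaller. For instance, it doubles in one step if $F=0$, $v=\Id$, $\alpha_n=0$ and $e_{n-1}=2e_n\ne0$. The positive part is what lets one energy serve all $\alpha_n\in[0,\frac13]$.
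\end{remark}

\begin{remark}\label{bounded}
The boundedness of $v$ was not used in Lemma~\ref{key}, Corollary~\ref{cor}, (i) or (ii). Strong convergence in (iv) does not need it either, because summing \eqref{energy} gives $\sum_n\|x_n-x^*\|^2<\infty$. It is needed for (iii) and for the rates, as Example~\ref{discont} shows.
\end{remark}

Keeping the square that was discarded in \eqref{one} extends the result to the endpoint.

\begin{proposition}\label{endpoint}
Apart from the formula for $q$, Theorem~\ref{thm} remains true for $\alpha=\frac13$.
\end{proposition}

\begin{proof}
Fix $x^*\in S$, and let $E_n:=a_n+h_n$ and $\Delta_n:=\|d_{n+1}-d_n\|^2$. Since $2\ip{d_n}{d_{n+1}}=\|d_n\|^2+\|d_{n+1}\|^2-\Delta_n$, estimate \eqref{one} improves to $g+s+\frac12\alpha_n\Delta_n\le\alpha_nM$. Moreover $M\ge\frac14\Delta_n$. The identity in \eqref{two} thus yields
\begin{equation}\label{refined}
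E_n-E_{n+1}\ge2s+(1-3\alpha_n)M+\alpha_n\Delta_n
\ge2\beta\gamma\|x_{n+1}-x^*\|^2+\tfrac14\Delta_n .
\end{equation}
Hence $(E_n)$ converges, $\|e_n\|^2\le E_1$, and $d_{n+1}-d_n\to0$. For each fixed $k\ge1$,
\[
e_{n+k}-e_n-kd_n=\sum_{j=1}^k(d_{n+j}-d_n)\to0,
\]
so $\limsup_n\|d_n\|\le2\sqrt{E_1}/k$. It follows that $d_n\to0$, that $h_n\to0$, and that $(a_n)$ converges. The proofs of (i)--(iii) now apply unchanged.

For (iv), note that $E_n\le\frac32a_n+\|d_n\|^2\le4(a_n+a_{n-1})$. Two steps of \eqref{refined} give
\[
E_n-E_{n+2}\ge\frac{2\beta\gamma}{L^2}(a_{n+1}+a_{n+2})\ge\frac{\beta\gamma}{2L^2}E_{n+2}.
\]
So $E_n$ decays geometrically, and it bounds both $a_n$ and $2\beta\gamma\|x_{n+1}-x^*\|^2$.
\end{proof}

\section{Examples}

In this section $\gamma_n=1$. The first example applies the usual rotation test to show that the bound $1/3$ is sharp.

\begin{example}
Let $\HH=\mathbb C$, viewed as a real plane, with $v=\Id$ and $\alpha_n=\alpha\in(\frac13,1]$. Choose $\theta\in(0,\pi)$ such that $2\alpha\cos\theta>1-\alpha$, and put
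\[
\lambda:=\exp(i\theta),\qquad \kappa:=(1+\alpha)\lambda^{-1}-\alpha\lambda^{-2}-1,\qquad F(x):=\kappa x .
\]
Then $\operatorname{Re}\kappa=(1-\cos\theta)(2\alpha\cos\theta+\alpha-1)>0$. Thus Assumptions~1 and~1$'$ hold, $S=\{0\}$, and $F$ is a linear isomorphism. The sequence $x_n=\lambda^n$ satisfies $y_n=(1+\kappa)x_{n+1}$, so it is generated by (\textbf{GIPPA}). Since $|x_n|=1$ and $|y_n-x_{n+1}|=|\kappa|>0$, all four conclusions of Theorem~\ref{thm} fail.
\end{example}

The second example shows that ``linear'' has to be read as ``bounded linear'' in (iii) and in the rates of (iv), even without inertia.

\begin{example}\label{discont}
Let $\alpha_n=0$.

(a) On $\HH=\ell^2$, let $F:=\operatorname{diag}(0,\frac12,\frac13,\dots)$ and $p:=(1,0,0,\dots)$. Put $z_n:=(\Id+F)^{-n}(0,\frac12,\frac13,\dots)$. The vectors $p,z_0,z_1,\dots$ are linearly independent, because a nonzero polynomial has finitely many roots. Choose a linear functional $\varphi$ on $\HH$ with $\varphi(p)=0$ and $\varphi(z_n)=n$, and set $v(x):=x-\varphi(x)p$. Both $v$ and $F+v=(\Id+F)v$ are bijective, and $\ip{Fx}{v(x)}=\ip{Fx}{x}\ge0$. The graph of the bounded operator $F$ is strongly--weakly closed. Yet the algorithm generates the unbounded sequence $x_n=z_n+np$, so (iii) fails.

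(b) Let $\HH=\ell^2\times\ell^2$, and let $D:=\operatorname{diag}(1,\frac12,\frac13,\dots)$ act on $V:=\ell^2\times\{0\}$. Both $V$ and $D(V)$ have algebraic codimension $2^{\aleph_0}$ in $\HH$, so $D$ extends to a linear bijection of $\HH$. Let $v$ be the inverse of this extension. Set $F(x):=Dx+V^\perp$ for $x\in D(V)$, and $F(x):=\varnothing$ elsewhere. Then $(F,v)$ is $1$-strongly monotone and $S=\{0\}$. Since $(F+v)(Dz)=(\Id+D^2)z+V^\perp$ for $z\in V$, the operator $F+v$ is injective and onto. Take $w\in V$ whose first component has no zero coordinate. The algorithm generates $x_n=D(\Id+D^2)^{-n}w$. For every $k\ge1$, both $\|x_n\|$ and $\|v(x_n)\|$ are at least $c_k(1+k^{-2})^{-n}$ with $c_k>0$. Hence neither sequence converges linearly.
\end{example}

\section{Conclusion and Perspectives}

The weak, strong and linear convergence of (\textbf{GIPPA}) all follow from inequality \eqref{energy}. Because the energy does not depend on the parameters, no relation between consecutive values of $\alpha_n$ is needed, and they may be chosen during the run. The proof compares each iterate only with a solution, so it uses \eqref{pair} only for $x'\in\zer F$ and $u'=0$. It would be interesting to know whether a similar truncation shortens the analysis of relaxed and splitting methods for monotone pairs.

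\begin{thebibliography}{99}

\bibitem{acl} S.~Adly, M.~G.~Cojocaru, B.~K.~Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, \emph{J. Optim. Theory Appl.} 202 (2024), 932--948.

\bibitem{AA} F.~Alvarez, H.~Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.

\bibitem{AC} H.~Attouch, A.~Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, \emph{Math. Program.} 184 (2020), 243--287.

\bibitem{bc} M.~N.~B\`ui, P.~L.~Combettes, Warped proximal iterations for monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.

\bibitem{HW} E.~Hairer, G.~Wanner, \emph{Solving Ordinary Differential Equations II: Stiff and Differential-Algebraic Problems}, 2nd ed., Springer, 1996.

\bibitem{L1} B.~K.~Le, $R$-continuity with applications to convergence analysis of Tikhonov regularization and DC programming, \emph{J. Convex Anal.} 31 (2024), 243--254.

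\bibitem{LDT} B.~K.~Le, M.~N.~Dao, M.~Th\'era, Solving non-monotone inclusions using monotonicity of pairs of operators, \emph{J. Optim. Theory Appl.} 207 (2025), article 18.

\bibitem{LMT} B.~K.~Le, Z.~Mazgouri, M.~Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738, 2026.

\bibitem{MFP} J.~J.~Maul\'en, I.~Fierro, J.~Peypouquet, Inertial Krasnoselskii--Mann iterations, arXiv:2210.03791, 2022.

\bibitem{MBG} M.~Morin, S.~Banert, P.~Giselsson, Nonlinear forward-backward splitting with momentum correction, arXiv:2112.00481, 2021.

\bibitem{Opial} Z.~Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\end{thebibliography}
\end{document}
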